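\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\su{\mathsf u}
\def\cx{\mathsf c}
\def\cU{\mathcal U}
\def\cV{\mathcal V}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\St{S^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf The complexity of Markov chain Monte Carlo for sparse canonical correlation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse canonical correlation analysis (CCA) can be solved at the minimax rate by a quasi-posterior distribution built on the Rayleigh quotient. Simulations of Zhu and Atchad\'e suggest that Markov chain Monte Carlo (MCMC) can compute such an estimator quickly if and only if the sample size exceeds the conjectured computational threshold. We determine the cost of MCMC on both sides of that threshold. Consider $n$ observations of $p$ variables, with sparsity $s$ and canonical correlation $\lambda$, and put $\tau=s^2\log(p)/(n\lambda^2)$. We show that once the Rayleigh quotient is profiled and squared, a plain Metropolis chain on supports returns a rate-optimal estimator in $np^{2+O(\tau)}$ steps. This holds from every initial state, with unknown marginal covariances, with no minimum signal condition, and down to a constant multiple of the information-theoretic sample size. For one canonical pair and under a minimum signal condition, the same bound holds for the mixing time. Conversely, in the sparse regime, every local sampler whose target depends only on the selected variables needs $p^{\Omega(\tau)}$ steps from its worst initial state, whatever its quasi-likelihood, exchangeable prior or temperature ladder. The optimal mixing time is therefore $p^{\Theta(\tau)}$ throughout the hard regime.
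\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) looks for the most correlated linear combinations of two groups of variables. In high dimensions one assumes that only $s$ of the $p$ variables enter these combinations. With $n$ observations and canonical correlation $\lambda$, the minimax squared error is then of order $s\log(ep/s)/(n\lambda^2)$ (\cite{gmrz}). Convex relaxations followed by a refinement step attain the optimal rate when $n\lambda^2\gtrsim s^2\log(p)$ (\cite{gmz,tan}). There is evidence from planted clique reductions and from low-degree polynomials that polynomial-time methods need a condition of this kind (\cite{gmz,laha}).

Zhu and Atchad\'e (\cite{za}) proposed a one-stage alternative to the costly relaxations. They combined a scaled Rayleigh quotient with a spike-and-slab prior, proved that the resulting quasi-posterior contracts at the minimax rate, and sampled from it by simulated tempering. In their experiments the sampler converged quickly when $n$ was well above $s^2\log(p)$, and failed when $n$ was well below. They gave no theoretical bound in either direction. Their work raises the question of whether a Markov chain can reach the computational threshold of sparse CCA without a good starting point, and of how long it must run below that threshold.

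We answer this question in terms of the parameter $\tau=s^2\log(p)/(n\lambda^2)$. We weight each support by the \emph{square} of its largest Rayleigh quotient, and run the add--delete--swap Metropolis chain. From any initial state, this gives a rate-optimal estimator in $O(np^2)$ steps when $\tau$ is small, and in $np^{2+O(\tau)}$ steps in general (Theorem~\ref{thm:est}). The chain is not told $s$, $\lambda$ or $\tau$. For a single canonical pair we also bound its mixing time (Theorem~\ref{thm:mix}). We then prove that the exponent cannot be improved, beyond a constant factor, within a large class of samplers (Theorem~\ref{thm:low}). The class allows any quasi-likelihood of the selected variables and any tempering scheme. It contains the sampler of \cite{za} with its sparsity cap.

The closest earlier results concern sparse principal component analysis (PCA). There, the running time $\exp(\tilde O(\tau))$ is attained by enumerating seed sets of a suitable size (\cite{dkwb,hsv}), and is conjectured to be optimal (\cite{dkwb}). Ben Arous, Wein and Zadik (\cite{bwz}) proved corresponding lower bounds for Gibbs measures on binary vectors of fixed sparsity. Their matching chain is a random walk that ignores the data, followed by a separate boosting step. They note that it is unclear whether MCMC with more natural parameters attains this running time, and that their lower bounds do not cover chains that change the sparsity. Further barriers were obtained in \cite{fp}, which asks whether a well-designed chain can reach the algorithmic threshold. Low-temperature chains of fixed sparsity miss it by a polynomial factor (\cite{csz}). Greedy search on a penalized objective reaches it when restarted from every pair of coordinates (\cite{lstz}), and so do several iterative methods for sparse PCA and for CCA with identity marginal covariances (\cite{kstz,xwe}). See also \cite{ds} for annealed chains in tensor PCA. To our knowledge, Theorems~\ref{thm:est} and~\ref{thm:mix} are the first results in which one reversible chain, from an arbitrary start, attains the whole time--sample trade-off of such a problem. We also know of no earlier algorithm of any kind that attains this trade-off for CCA with unknown marginal covariances.

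Section~\ref{sec:meth} defines the model and the quasi-posterior. Section~\ref{sec:mcmc} gives the algorithm and the upper bounds, and Section~\ref{sec:low} gives the lower bound. All proofs are in the appendix.

\section{Quasi-Bayesian sparse CCA using a squared Rayleigh quotient}\label{sec:meth}

We observe $n$ independent copies of a centered Gaussian vector $(X,Y)\in\R^{p_x}\times\R^{p_y}$. Its covariance $\Sigma$ has blocks $\Sigma_x,\Sigma_y,\Sigma_{xy}$, and hats denote sample covariance matrices. The data matrix is $\mathbf Z=(\mathbf X,\mathbf Y)$. We index the $p=p_x+p_y$ variables by $[p]$, and split any $S\subseteq[p]$ into its parts $S_x$ and $S_y$. We use the canonical pair model of \cite{cgrz,gmz}.

\begin{assumption}\label{H1}
$\Sigma_{xy}=\Sigma_xU\Lambda V^\T\Sigma_y$, where $U^\T\Sigma_xU=V^\T\Sigma_yV=I_r$ and $\Lambda$ is diagonal with entries $1>\lambda_1\ge\dots\ge\lambda_r=\lambda>0$. The set $\St\subseteq[p]$ of non-zero rows of $U$ and $V$ has size $s$.
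\end{assumption}

\begin{assumption}\label{H2}
The correlation matrices of $X$ and of $Y$ have smallest eigenvalue at least $1/\kappa_0$.
\end{assumption}

We regard $r$ and $\kappa_0$ as constants. No upper bound on the eigenvalues of $\Sigma_x,\Sigma_y$ is needed. The statistical rate and the computational parameter are
\begin{equation}\label{eq:tau}
\epsilon=\sqrt{\frac{s\log(p)}{n\lambda^2}},\qquad \tau=s\epsilon^2=\frac{s^2\log(p)}{n\lambda^2}.
\end{equation}

\subsection{A profile quasi-posterior}

For a $p_x\times p_y$ matrix $D$ and $S\subseteq[p]$, let
\begin{equation}\label{eq:rho}
\rho(S)=\max\left\{a^\T Db:\ a^\T\hat\Sigma_xa\le1,\ b^\T\hat\Sigma_yb\le1,\ \mathrm{supp}(a,b)\subseteq S\right\}.
\end{equation}
We write $(a_S,b_S)$ for a maximizer, taken to be zero if $\rho(S)=0$. Unless stated otherwise $D=\hat\Sigma_{xy}$. In that case $\rho(S)$ is the maximum, over vectors $\theta=(a,b)$ supported on $S$, of the Rayleigh quotient
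\[
\mathsf R_n(\theta)=\frac{2a^\T\hat\Sigma_{xy}b}{a^\T\hat\Sigma_xa+b^\T\hat\Sigma_yb}.
\]
Given a prior exponent $\su$ and a cap $K$, our quasi-posterior is
\begin{equation}\label{eq:post}
\Pi(S)\propto e^{H(S)}\mathbf 1\{|S|\le K\},\qquad H(S)=n\rho(S)^2-\su|S|\log(p).
\end{equation}
The prior on $S$ is the one used in \cite{za}. We impose the following on the tuning parameters and the sample size.

\begin{assumption}\label{H3}
$\su\ge\su_0$, \ $p\ge C_0$, \ $n\lambda^2\ge C_0s\log(p)$, \ and \ $C_0s\le K\le n/(C_0\log(p))$.
\end{assumption}

Here $\su_0$ is a sufficiently large constant depending on $(\kappa_0,r)$, and $C_0$ is a sufficiently large constant depending on $(\kappa_0,r,\su)$. The constants $C$ below depend only on $(\kappa_0,r,\su)$. The largest admissible $K$ can be used without knowing $s$. The condition on $n\lambda^2$ says only that $\epsilon$ is small.

\subsection{Connection with simulated tempering}

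The quasi-likelihood of \cite{za} is $\exp(\sigma\mathsf R_n)$, with $\sigma$ of order $n$. By the Hubbard--Stratonovich identity,
\[
e^{n\rho^2}=\frac1{\sqrt{4\pi n}}\int_\R e^{\sigma\rho}\,e^{-\sigma^2/(4n)}\,\mathrm d\sigma .
\]
So \eqref{eq:post} is obtained by profiling that quasi-likelihood, tempering $\sigma$ with explicit Gaussian weights, and integrating $\sigma$ out. Given $S$, the scale $\sigma$ has mean $2n\rho(S)$.

This explains the role of the square. A set of $k$ irrelevant variables can have $\rho$ of order $\sqrt{k\log(p)/n}$. With $\sigma=n$ it gains $\sqrt{nk\log(p)}$, which for small $k$ far exceeds its prior cost. Under \eqref{eq:post} it gains only $O(k\log(p))$, which the prior outweighs. Near the truth, $\sigma$ is of order $n\lambda$, which is large enough for the minimax rate.

\section{Computation using Markov chain Monte Carlo}\label{sec:mcmc}

Let $P$ be the following Metropolis kernel. From $S$, do nothing with probability $1/2$. With probability $1/4$, propose to flip the membership of a uniformly chosen variable. With probability $1/4$, propose to flip a uniformly chosen pair of variables. Accept the proposal $S'$ with probability $\min(1,\Pi(S')/\Pi(S))$. Once the sample covariances are stored, a step requires one eigenvalue problem of size at most $|S|+2$.

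To estimate $U$ and $V$, set $D_1=\hat\Sigma_{xy}$ and do the following for $l=1,\dots,r$.
\begin{enumerate}
\item Run the chain with $D=D_l$ from any state, and stop at an independent time, uniform on $\{0,\dots,N-1\}$. Let $(\hat a_l,\hat b_l)=(a_S,b_S)$ at the final state $S$.
\item Set $D_{l+1}=(I-\hat\Sigma_x\hat a_l\hat a_l^\T)\,D_l\,(I-\hat b_l\hat b_l^\T\hat\Sigma_y)$.
\end{enumerate}
The output is $\hat U=(\hat a_1,\dots,\hat a_r)$, $\hat V=(\hat b_1,\dots,\hat b_r)$. For $r=1$ this is a single run of the chain.

\subsection{Rate of convergence and running time}

\begin{theorem}\label{thm:est}
Assume H\ref{H1}--H\ref{H3}. With probability at least $1-1/p$ over the data, the following holds for all $\alpha\in(0,1)$, all initial states, and all
\[
N\ge C\alpha^{-1}n\,p^{2+\lfloor C\tau\rfloor}.
\]
With probability at least $1-\alpha-8r/p$ over the algorithm, $\hat U$ and $\hat V$ have at most $Cs$ non-zero rows, and there are orthogonal matrices $O_x,O_y$ such that
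\begin{equation}\label{eq:rate}
\|\Sigma_x^{1/2}(\hat U-UO_x)\|_{\mathsf F}^2+\|\Sigma_y^{1/2}(\hat V-VO_y)\|_{\mathsf F}^2\le C\,\frac{s\log(p)}{n\lambda^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf1}.
\end{proof}

The bound \eqref{eq:rate} is the minimax rate of \cite{gmrz,gmz} when $p_x\asymp p_y$ and $\log(p/s)\asymp\log(p)$. If $n\lambda^2>Cs^2\log(p)$, then $O(np^2)$ steps suffice for fixed $\alpha$. This is the sample size required by the convex program of \cite{gmz} when the two sparsity levels are comparable. For smaller samples the same chain still attains the rate, and only its running time changes.

\begin{remark}
The results apply to spiked sparse PCA through a device of \cite{gmz}. Let $W\sim\mathbf N(0,I+\gamma\theta\theta^\T)$ with $\|\theta\|_2=1$ and $0<\gamma\le2$. Draw an independent $W'\sim\mathbf N(0,I)$, and put $X=(W+W')/\sqrt2$, $Y=(W-W')/\sqrt2$. Then H\ref{H1} and H\ref{H2} hold with $r=1$, $\kappa_0=2$, $\lambda=\gamma/(2+\gamma)$ and $U=V\propto\theta$. Thus a reversible local chain also attains the trade-off of \cite{dkwb}.
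\end{remark}

\subsection{Mixing time}

Theorem~\ref{thm:est} does not rely on the chain having mixed. For one canonical pair we can also bound the mixing time
\[
t_{\rm mix}=\min\Big\{t:\ \max_S\|P^t(S,\cdot)-\Pi\|_{\rm tv}\le1/4\Big\}.
\]
Let $r=1$ and $\theta^\star=(U^\T,V^\T)^\T$. Call $i\in\St$ \emph{weak} if $n\lambda^2\Sigma_{ii}(\theta^\star_i)^2<2000\kappa_0^2\su\log(p)$, and let $w$ be the number of weak variables. The usual minimum signal condition is $w=0$.

\begin{theorem}\label{thm:mix}
Assume H\ref{H1}--H\ref{H3} with $r=1$. With probability at least $1-1/p$,
\[
t_{\rm mix}\le Cn\,p^{2+\lfloor C(\tau+w)\rfloor},
\]
and $\Pi$ gives mass at least $1-4/p$ to sets $S$ such that $|S\triangle\St|\le C(\tau+w)$ and $(a_S,b_S)$ satisfies \eqref{eq:rate}.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf2}.
\end{proof}

In particular, if $w=0$ and $\tau<1/C$, the chain mixes in $O(np^2)$ steps and $\Pi(\St)\ge1-4/p$. No irrepresentability condition is involved.

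\section{A computational barrier for all local samplers}\label{sec:low}

One might hope to do better with another quasi-likelihood, a longer temperature ladder, or informed proposals. The next definition covers all of these.

\begin{definition}\label{def:local}
A \emph{local sampler} with step $d$, cap $K$ and $M$ levels is a Markov chain $(S_t,\omega_t)$, where $S_t\subseteq[p]$, $|S_t|\le K$, and $\omega_t$ is any auxiliary variable, with two properties.
\begin{enumerate}
\item Each transition adds at most $d$ variables to $S_t$.
\item It has an invariant distribution $\pi$ whose $S$-marginal on $\{|S|\le K\}$ is proportional to
\[
\sum_{m=1}^Mc_m(\mathbf Z)\,F_m(\mathbf X_{S_x},\mathbf Y_{S_y}).
\]
The $c_m\ge0$ are arbitrary functions of the data. Each $F_m$ is a fixed, positive, measurable function of the two matrices of selected columns, and is invariant under permutations of the columns of each matrix.
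\end{enumerate}
\end{definition}

The chain need not be reversible, and its transitions may use all of the data. Our chain has $d=2$ and $M=1$. The simulated tempering sampler of \cite[Algorithm~1]{za}, with its cap on the support size, is also local. There $\omega$ consists of $\theta$ and the temperature, $d$ is the batch size, $M$ is the number of temperatures, and $F_m$ is obtained by integrating out $\theta$.

We use the \emph{flat model}, in which $r=1$, $p_x=p_y$, $\Sigma_x=\Sigma_y=I$, and each of $U,V$ has $s/2$ non-zero entries, of absolute value $\sqrt{2/s}$.

\begin{theorem}\label{thm:low}
Fix $\beta\in(0,1)$. In the flat model, suppose that $p\ge8^{4/\beta}$, $sK\le p^{1-\beta}$ and $n\lambda^2\ge s\log(p)$. Put $k=\lfloor\beta^2\tau/128\rfloor$, and consider a local sampler with $1\le d\le k$. With probability at least $1-Mp^{-\beta k/4}$ over the data, the sampler started from $\pi$ conditioned on $\{|S\cap\St|<k\}$ satisfies, for every $N$,
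\[
\PP\left(|S_t\cap\St|\ge k\text{ for some }t\le N\ \middle|\ \mathbf Z\right)\le2Np^{-\beta k/4}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf3}.
\end{proof}

While $|S_t\cap\St|<k$, every vector supported on $S_t$ has squared cosine at most $k/s\le1/128$ with $\theta^\star$. So when $\tau\to\infty$ and $M$ is polynomial in $p$, no choice of scale, ladder or weights lets the sampler of \cite{za} reach the signal in polynomial time from every start. This is a rigorous form of the failure seen in their experiments. Combining the theorems gives the optimal exponent up to a constant factor.

\begin{corollary}\label{cor}
In the flat model assume H\ref{H3}, $p\ge8^{4/\beta}$, $sK\le p^{1-\beta}$ and $n\le p^2$. There are $c',C'>0$, depending only on $\beta$ and $\su$, such that for $\tau\ge C'$ each of the following holds with probability at least $1-1/p$.
\begin{enumerate}
\item The chain $P$ has $t_{\rm mix}\le p^{C'\tau}$, and $\Pi(|S\cap\St|\ge s/4)\ge1-4/p$.
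\item A given local sampler with $d\le c'\tau$ and $M\le p$ has either $t_{\rm mix}\ge p^{c'\tau}$ or $\pi(|S\cap\St|\ge s/4)<1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the flat model H\ref{H3} gives $w=0$ and $C\tau\le s/2$, so the first claim follows from Theorem~\ref{thm:mix}. For the second, take $C'$ large enough that $\beta k/4\ge2$. If $\pi(|S\cap\St|\ge s/4)\ge1/2$, then by Theorem~\ref{thm:low} the distance to $\pi$ exceeds $1/4$ at all times $N<p^{\beta k/4}/8$.
\end{proof}

\section{Conclusion}

Local MCMC solves sparse CCA in polynomial time at the conjectured computational threshold. Below the threshold its optimal cost is $p^{\Theta(\tau)}$, and one Metropolis chain attains this cost at all sample sizes at once.

Several points are not covered. The upper bounds concern the profiled and squared quotient, and we make no such claim for the exact sampler of \cite{za}. They assume a bounded number of canonical pairs, all sparse, whereas the contraction theorem of \cite{za} allows further dense pairs. They use only the total sparsity, so for very unbalanced supports the condition $n\lambda^2\gtrsim|\St_x||\St_y|\log(p)$ of \cite{gmz} is weaker than ours. The lower bound uses an unfavorable initial distribution. Finally, we have not optimized the constants, and our $\su_0$ is much larger than the values used in practice.

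\appendix
\section{Proofs}

We write $L=\log(p)$, $\xi=L/n$ and $\kappa=3\kappa_0$, so that
\[
\sqrt{s\xi}=\lambda\epsilon,\qquad s\xi/\lambda=\sqrt{\tau\xi}.
\]
The constant $C$ may change from line to line. It never depends on $C_0$, which is chosen last. Since $\tau/s=\epsilon^2\le1/C_0$, we may take $\epsilon$, $\tau/s$ and $s/K$ smaller than any constant that arises.

On $\R^{p_x}$ we use the empirical semi-inner product $\ip a{a'}=a^\T\hat\Sigma_xa'$ and its seminorm $\|a\|$, and similarly on $\R^{p_y}$. Orthogonality and projections refer to these products. The population norm is $\|\cdot\|_\Sigma$. We let $e_i$ be the $i$th coordinate vector, rescaled so that $\|e_i\|=1$, and $a_i$ denotes a coordinate of $a$ \emph{in this basis}. The projection on $\mathrm{span}(e_i:i\in A)$ is $Q_A$. The column spaces of $U$ and $V$ are $\cU$ and $\cV$.

\paragraph{The data event.} Let $W_S=\mathrm{span}(e_i:i\in S)+(\cU\times\cV)\subseteq\R^p$ and $\delta_k=9\sqrt{(k+1)\xi}$. Let $\Omega$ be the event that, for every $S$ with $\delta_{|S|}\le1/2$,
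\begin{equation}\label{eq:conc}
|\theta^\T(\hat\Sigma-\Sigma)\theta'|\le\delta_{|S|}\|\theta\|_\Sigma\|\theta'\|_\Sigma\qquad\text{for all }\theta,\theta'\in W_S .
\end{equation}
For $m\le n$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (\cite{dsz}). Apply this with $m=\dim W_S\le(|S|+1)L$ and $x^2=4(|S|+1)L$. A union bound gives $\PP(\Omega^c)\le\sum_{k\ge0}2p^{-k-2}\le4p^{-2}$.

In Sections~\ref{sec:pf1} and~\ref{sec:pf2} we work on $\Omega$. Since $\delta_{K+s}\le1/2$, H\ref{H2} and \eqref{eq:conc} give, on either side,
\begin{equation}\label{eq:re}
\sum_ia_i^2\le\tfrac32\kappa_0\|a\|_\Sigma^2\le\kappa\|a\|^2\qquad\text{if }\|a\|_0\le K+s.
\end{equation}
Suppose that $\|\zeta\|_0\le K+s$ and that $\ip\zeta{e_i}=0$ for all $i\in\mathrm{supp}(\zeta)\setminus I$. Then $\|\zeta\|^2=\sum_{i\in I}\zeta_i\ip\zeta{e_i}$, so by Cauchy--Schwarz and \eqref{eq:re},
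\begin{equation}\label{eq:res}
\|\zeta\|^2\le\kappa\sum_{i\in I}\ip\zeta{e_i}^2 .
\end{equation}

\paragraph{Regular matrices.} Put $\cx(a)=1$ if $a\in\cU$, and $\cx(a)=\|a\|_0$ otherwise. Define $\cx(b)$ in the same way using $\cV$. For constants $\nu\ge1$ and $h\ge0$, let
\[
\eta(k)=\sqrt{(\nu k+h\tau)\xi}.
\]
We call $D$ \emph{$(\nu,h)$-regular of order $q\ge1$} if, for all $a,b$, we have $|a^\T Db|\le\|a\|\|b\|$ and $a^\T Db=T(a,b)+E(a,b)$, where
\[
T(a,b)=\sum_{m=1}^q\sigma_m\ip a{u^m}\ip b{v^m},\qquad |E(a,b)|\le\eta\big(\cx(a)+\cx(b)\big)\|a\|\|b\|.
\]
Here $\sigma_m\ge\lambda/2$, the $u^m$ are orthonormal in $\cU$, and the $v^m$ are orthonormal in $\cV$. We write $Tb=\sum_m\sigma_m\ip b{v^m}u^m$ and $T^*a=\sum_m\sigma_m\ip a{u^m}v^m$. Both vectors are supported in $\St$.

\paragraph{Stable states.} Two states are \emph{neighbors} if they differ in one or two variables. A state has at most $p^2$ neighbors, and each is proposed with probability at least $1/(2p^2)$. A state $S$ is \emph{stable} if $H(S')<H(S)+3L$ for all its neighbors $S'$. A stable state is \emph{good} if $\rho(S)\ge\lambda/4$, and \emph{spurious} otherwise. Let $\cG$ be the set of good states. The Dirichlet form of $P$ is
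\[
\cE(\varphi)=\sum_{\{S,S'\}}\Pi(S)P(S,S')\big(\varphi(S)-\varphi(S')\big)^2 .
\]
Suppose that $S$ is joined to $S'$ by a path of at most $\ell$ moves on which $H\ge H(S)-BL$. Every edge of the path has weight at least $\Pi(S)p^{-B}/(2p^2)$ in $\cE$, so
\begin{equation}\label{eq:path}
\Pi(S)\big(\varphi(S)-\varphi(S')\big)^2\le2\ell^2p^{2+B}\cE(\varphi).
\end{equation}

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:pf1}

Take $\su_0=16\kappa\cdot10^4\cdot512^{r-1}$. We first study one run of the chain, for a $(\nu,h)$-regular matrix $D$ with $\su\ge16\kappa\nu$. Lemma~\ref{lem:func} below shows that for every function $\varphi$,
\begin{equation}\label{eq:func}
\sum_{S\notin\cG}\Pi(S)\varphi(S)^2\le\Gamma\,\cE(\varphi)+\frac4p\,\Pi(\varphi^2),\qquad\Gamma=Cp^{2+\lfloor C\tau\rfloor}.
\end{equation}
We combine this with a version of the local stationarity argument of \cite{lmrrw}. There are at most $p^{2K}$ states and $-\su KL\le H\le n$. Hence the smallest probability $\Pi_{\min}$ satisfies
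\begin{equation}\label{eq:min}
\log(1/\Pi_{\min})\le n+(\su+2)KL\le Cn.
\end{equation}
Let $f_t$ be the density of $S_t$ with respect to $\Pi$, and let $\bar f=N^{-1}\sum_{t<N}f_t$ be the density of the final state. By reversibility $(I-P)\bar f=(f_0-f_N)/N$. Take $\varphi=\sqrt{1+\bar f}$, so that $\Pi(\varphi^2)=2$. The inequality $(\sqrt x-\sqrt y)^2\le(x-y)(\log x-\log y)/4$ gives
\[
\cE(\varphi)\le\frac{\Pi\big((f_0-f_N)\log(1+\bar f)\big)}{4N}\le\frac{\log(1+1/\Pi_{\min})}{4N}\le\frac{Cn}N .
\]
Since $\bar f\le\varphi^2$, it follows from \eqref{eq:func} that the final state is good with probability at least $1-C\Gamma n/N-8/p$.

By Lemma~\ref{lem:reg}, $D_1$ is $(10^4,0)$-regular of order $r$. By Lemma~\ref{lem:defl}, if the first $l-1$ runs end in good states, then $D_l$ is $(10^4\cdot512^{l-1},h_l)$-regular of order $r-l+1$, with $h_l$ depending only on $(\kappa_0,r,\su)$. So for $N$ as in the theorem, all $r$ runs end in good states with probability at least $1-\alpha-8r/p$. Assume that they do.

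Let $T_l$ be the signal part of $D_l$, and $\rho_l\ge\lambda/4$ the final value of $\rho$ in run $l$. Put $a_l'=T_l\hat b_l/\rho_l\in\cU$. Lemma~\ref{lem:stable} gives the claimed sparsity, and $\|\hat a_l-a_l'\|\le C\epsilon$. For $m>l$, Lemma~\ref{lem:defl} shows that $a_m'$ lies in the range of $T_{l+1}$, which is orthogonal to $\hat a_l$. Thus the empirical Gram matrix of $a_1',\dots,a_r'$ is within $C\epsilon$ of $I_r$. By \eqref{eq:conc} with $S=\emptyset$, so is their population Gram matrix.

Writing $(a_1',\dots,a_r')=UR$, this says that $\|R^\T R-I_r\|_{\mathsf F}\le C\epsilon$. The polar factor $O_x$ of $R$ therefore satisfies $\|R-O_x\|_{\mathsf F}\le C\epsilon$. Also $\|\hat a_l-a_l'\|_\Sigma\le\sqrt2\|\hat a_l-a_l'\|$ by \eqref{eq:conc}. Hence $\|\Sigma_x^{1/2}(\hat U-UO_x)\|_{\mathsf F}\le C\epsilon$. The same argument applies to $\hat V$. \hfill$\square$

\medskip
We now prove the lemmas.

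\begin{lemma}\label{lem:reg}
On $\Omega$, the matrix $\hat\Sigma_{xy}$ is $(10^4,0)$-regular of order $r$.
\end{lemma}
\begin{proof}
The bound $|a^\T\hat\Sigma_{xy}b|\le\|a\|\|b\|$ is Cauchy--Schwarz. Take
\[
T(a,b)=(U^\T\hat\Sigma_xa)^\T\Lambda(V^\T\hat\Sigma_yb).
\]
Its singular values are those of $(U^\T\hat\Sigma_xU)^{1/2}\Lambda(V^\T\hat\Sigma_yV)^{1/2}$, which lie in $[\lambda/2,3/2]$ by \eqref{eq:conc}.

Let $k=\cx(a)+\cx(b)\ge2$. Then $(a,0)$ and $(0,b)$ lie in some $W_S$ with $|S|\le k$. By H\ref{H1}, $E(a,b)$ would vanish if the three sample covariances were replaced by their population versions. If $\delta_k\le1/2$, replacing them one at a time gives
\[
|E(a,b)|\le(3\delta_k+\delta_k^2)\|a\|_\Sigma\|b\|_\Sigma\le8\delta_k\|a\|\|b\|.
\]
If $\delta_k>1/2$, the same final bound follows from $|E(a,b)|\le\frac52\|a\|\|b\|$. Lastly, $64\delta_k^2\le10^4k\xi$.
\end{proof}

In the remaining lemmas of this subsection, $D$ is $(\nu,h)$-regular, $\su\ge16\kappa\nu$, and constants may also depend on $\nu$ and $h$. We may assume that $h\tau\le s$ and $K\ge204\kappa^2s$.

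The next lemma is the main step. It shows that every stable state is either accurate or has size $O(\tau)$. Its first steps adapt the analysis of forward--backward selection in regression (\cite{foba}).

\begin{lemma}\label{lem:stable}
Let $S\ne\emptyset$ be stable, and write $(a,b)=(a_S,b_S)$, $\rho=\rho(S)$. Then $|S|\le102\kappa^2s$, and
\begin{equation}\label{eq:sing}
\|Tb-\rho a\|\le\Delta,\qquad\|T^*a-\rho b\|\le\Delta,\qquad\text{where }\Delta=C\sqrt{s\xi}.
\end{equation}
Moreover, there is a constant $C_1$ such that every spurious state satisfies $|S|\le C_1\tau$ and $H(S)\le C_1\tau L$.
\end{lemma}
\begin{proof}
Let $k=|S|$. If $\rho=0$, a deletion raises $H$ by $\su L$, which contradicts stability. So $\rho>0$, both $S_x$ and $S_y$ are non-empty, and $\|a\|=\|b\|=1$.

By \eqref{eq:re}, $\mathcal F=\mathrm{span}(e_i:i\in S_x\cup\St_x)$ is a Hilbert space. Let $z\in\mathcal F$ represent the functional $a'\mapsto a'^\T Db$ on $\mathcal F$. Optimality of $a$ means that $Q_{S_x}z=\rho a$. Put $\zeta=z-\rho a$ and $g_i=\ip\zeta{e_i}$. Since $z-Tb$ represents $E(\cdot,b)$ on $\mathcal F$, regularity and \eqref{eq:res} give
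\begin{equation}\label{eq:zeta}
\|Tb-\rho a\|\le\|\zeta\|+\eta(k+s),\qquad\|\zeta\|^2\le\kappa\sum_{i\in\St_x\setminus S}g_i^2 .
\end{equation}
If $\rho a+x$ is supported in $A\subseteq S_x\cup\St_x$, then
\begin{equation}\label{eq:gain}
\rho(A\cup S_y)^2\ge\|Q_Az\|^2\ge2\ip z{\rho a+x}-\|\rho a+x\|^2=\rho^2+2\ip\zeta x-\|x\|^2 .
\end{equation}
All statements below have counterparts with the two sides exchanged.

\emph{Step 1: deletions.} For $j\in S_x$ take $x=-\rho a_je_j$ in \eqref{eq:gain}. Deleting $j$ lowers $\rho^2$ by at most $\rho^2a_j^2$. Stability therefore gives
\begin{equation}\label{eq:del}
\rho^2a_j^2\ge(\su-3)\xi\ge\su\xi/2,\qquad j\in S_x .
\end{equation}
Summing over both sides and using \eqref{eq:re}, we get $k\su\xi/2\le2\kappa\rho^2$. Hence
\begin{equation}\label{eq:noise}
\nu k\xi\le\rho^2/4 .
\end{equation}

\emph{Step 2: swaps.} For this step suppose, by symmetry, that $|S_x|\ge k/2$. Let $j\in S_x$ attain $\mu=\min_{j\in S_x}\rho^2a_j^2$. By \eqref{eq:del}, $\xi\le\mu/(8\kappa\nu)$. For $i\in\St_x\setminus S$, take $x=g_ie_i-\rho a_je_j$. Replacing $j$ by $i$ changes $\rho^2$ by at least
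\[
2g_i^2-(|g_i|+\sqrt\mu)^2\ge g_i^2/2-3\mu .
\]
By stability this is less than $3\xi$, so $g_i^2\le12\mu$. Now $Tb$ vanishes outside $\St$, so \eqref{eq:re} and \eqref{eq:zeta} give
\[
(k/2-s)\mu\le\kappa\|Tb-\rho a\|^2\le24\kappa^2s\mu+2\kappa\,\eta(k+s)^2\le24\kappa^2s\mu+(k+2s)\mu/4 .
\]
Thus $k\le96\kappa^2s+6s\le102\kappa^2s$. In particular $k<K$, so additions are allowed.

\emph{Step 3: additions.} For $i\in\St_x\setminus S$ take $x=g_ie_i$. Adding $i$ raises $\rho^2$ by at least $g_i^2$. Stability gives $g_i^2\le(\su+3)\xi$, and so
\begin{equation}\label{eq:add}
\|\zeta\|^2\le2\kappa\su\,|\St_x\setminus S|\,\xi .
\end{equation}
Together with \eqref{eq:zeta} and Step 2, this proves \eqref{eq:sing}.

\emph{Step 4: spurious states.} Suppose that $\rho<\lambda/4$. Let $a^\parallel$ be the projection of $a$ on the range of $T$, so that $\|a^\parallel\|\le2\|T^*a\|/\lambda$. Projecting \eqref{eq:sing} on that range gives
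\[
\|Tb\|\le\rho\|a^\parallel\|+\Delta\le\tfrac12\|T^*a\|+\Delta .
\]
Likewise $\|T^*a\|\le\frac12\|Tb\|+\Delta$. So both norms are at most $2\Delta$, and
\[
T(a,b)=\ip{a^\parallel}{Tb}\le8\Delta^2/\lambda\le C\sqrt{\tau\xi}.
\]
By \eqref{eq:noise}, $|E(a,b)|\le\eta(k)\le\rho/2+\sqrt{h\tau\xi}$. Since $\rho=T(a,b)+E(a,b)$, we obtain $\rho^2\le C\tau\xi$. Hence $H(S)\le n\rho^2\le C\tau L$, and $k\le C\tau$ by \eqref{eq:noise}. The last claim of the lemma is trivial for the empty set.
\end{proof}

Next we find a set of size $O(1+\tau)$ that outweighs all spurious states together.

\begin{lemma}\label{lem:seed}
There is a constant $C_2>C_1$ such that, with $j=\lceil C_2\tau\rceil$, some $J\subseteq\St$ satisfies $|J|\le2j$ and $H(J)\ge3jL$.
\end{lemma}
\begin{proof}
Choose $C_2>\max\{C_1,\,h,\,32\kappa^2(2\nu+2\su+4)\}$. We may assume that $j\le s$. We use the standard bound for forward selection (see \cite{dk}). Let $y$ be supported in $\St_x$, and let $A\subseteq\St_x$. By \eqref{eq:res}, some variable of $\St_x$, when added to $A$, multiplies $\|y-Q_Ay\|^2$ by at most $1-1/(\kappa s)$. So there is a set $A\subseteq\St_x$ with $|A|\le j$ and
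\[
\|Q_Ay\|^2\ge\big(1-e^{-j/(\kappa s)}\big)\|y\|^2\ge\frac j{2\kappa s}\|y\|^2 .
\]
Apply this to $u^1$ to get $J_x$, and let $a$ be the unit vector along $Q_{J_x}u^1$. Then $\|T^*a\|\ge(\lambda/2)\sqrt{j/(2\kappa s)}$. Apply it on the other side to $T^*a$ to get $J_y$, and let $b$ be the unit vector along $Q_{J_y}T^*a$. Then $T(a,b)\ge\lambda j/(4\kappa s)$, so $\rho(J)\ge\lambda j/(4\kappa s)-\eta(2j)$. Using $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$, and $\lambda^2/s^2=\xi/\tau$, we get
\[
\frac{H(J)}L\ge\frac{j^2}{32\kappa^2\tau}-2(\nu+\su)j-h\tau\ge3j.\qedhere
\]
\end{proof}

The treatment of unstable states in the next lemma follows the path method of \cite{ywj,cz}.

\begin{lemma}\label{lem:func}
Inequality \eqref{eq:func} holds for every $\varphi$.
\end{lemma}
\begin{proof}
Let $j,J$ be as in Lemma~\ref{lem:seed}. For an unstable $S$, let $\psi(S)$ be a neighbor with $H(\psi(S))\ge H(S)+3L$. For a spurious $S$, let $\psi(S)=J$. By Lemma~\ref{lem:stable}, spurious states have $|S|<j$ and $H(S)\le jL$. There are at most $p^j$ of them, so their total mass is at most $p^{-j}\Pi(J)$. Hence, for every $S'$,
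\[
\sum_{S:\,\psi(S)=S'}\Pi(S)\le(p^2p^{-3}+p^{-j})\,\Pi(S')\le\frac2p\,\Pi(S').
\]
It follows that
\[
\sum_{S\notin\cG}\Pi(S)\varphi(S)^2\le2\sum_{S\notin\cG}\Pi(S)\big(\varphi(S)-\varphi(\psi(S))\big)^2+\frac4p\,\Pi(\varphi^2).
\]
For unstable $S$, the edges $\{S,\psi(S)\}$ are distinct and $P(S,\psi(S))\ge1/(2p^2)$. These states contribute at most $4p^2\cE(\varphi)$ to the right-hand side.

If $j=1$ there is no spurious state. Indeed the only candidate is $\emptyset$, and it is unstable because $J$ is then one of its neighbors. If $j\ge2$, then $j\le2C_2\tau$. Join each spurious $S$ to $J$ by deleting its elements one at a time and then adding those of $J$. This path has at most $3j$ moves, and along it $H\ge-2\su jL\ge H(S)-(2\su+1)jL$. By \eqref{eq:path}, the spurious states contribute at most
\[
36j^2p^{2+(2\su+2)j}\cE(\varphi)\le p^{2+\lfloor C\tau\rfloor}\cE(\varphi).\qedhere
\]
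\end{proof}

Finally we show that deflation preserves regularity. Because both sides are projected, the additional error is of second order.

\begin{lemma}\label{lem:defl}
Suppose that $D$ has order $q\ge2$, and let $(\hat a,\hat b)=(a_S,b_S)$ for a good state $S$. Then $D'=(I-\hat\Sigma_x\hat a\hat a^\T)D(I-\hat b\hat b^\T\hat\Sigma_y)$ is $(512\nu,C)$-regular of order $q-1$. The range of its signal part $T'$ is contained in that of $T$ and is orthogonal to $\hat a$. The same holds for $T'^*$, $T^*$ and $\hat b$.
\end{lemma}
\begin{proof}
Write $\bar a=a-\ip a{\hat a}\hat a$ and $\bar b=b-\ip b{\hat b}\hat b$. Then $a^\T D'b=\bar a^\T D\bar b$, which is at most $\|a\|\|b\|$ in absolute value. We may assume that $\Delta\le\lambda/8$. With $\rho=\rho(S)$, \eqref{eq:sing} gives $T(\hat a,\hat b)\ge\rho-\Delta\ge\lambda/8$. Define $T'$ by Wedderburn's rank reduction formula,
\[
T'(a,b)=T(a,b)-\frac{T(a,\hat b)\,T(\hat a,b)}{T(\hat a,\hat b)} .
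\]
Then $T'(\hat a,\cdot)=0$ and $T'(\cdot,\hat b)=0$, and the claims about ranges follow. As $T\hat b$ is not orthogonal to $\hat a$, the rank of $T'$ is at most $q-1$. As $T-T'$ has rank one, Weyl's inequality shows that the $(q-1)$th singular value of $T'$ is at least $\lambda/2$.

Since $T'(\bar a,\bar b)=T'(a,b)$, the new error term is
\[
E'(a,b)=\frac{T(\bar a,\hat b)\,T(\hat a,\bar b)}{T(\hat a,\hat b)}+E(\bar a,\bar b).
\]
By homogeneity let $\|a\|,\|b\|\le1$. We have $|T(\bar a,\hat b)|=|\ip{\bar a}{T\hat b-\rho\hat a}|\le\Delta$, and similarly $|T(\hat a,\bar b)|\le\Delta$. So the first term is at most $8\Delta^2/\lambda\le C\sqrt{\tau\xi}$ in absolute value.

For the second term write $\hat a=a'+a''$, with $a'=T\hat b/\rho$. Then $\cx(a')=1$, $\|a'\|\le2$, $\cx(a'')\le Cs$ and $\|a''\|\le\Delta/\rho\le1$. Decompose $\hat b$ in the same way, and expand $E(\bar a,\bar b)$ into nine terms. Let $k=\cx(a)+\cx(b)$. The four terms involving neither $a''$ nor $b''$ total at most $9\eta(k)$. The other five total at most
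\[
7(\Delta/\rho)\,\eta(k+Cs)\le7\eta(k)+C(\Delta/\lambda)\sqrt{s\xi}\le7\eta(k)+C\sqrt{\tau\xi}.
\]
Hence $E'(a,b)^2\le512\,\eta(k)^2+C\tau\xi$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}\label{sec:pf2}

Here $r=1$ and $D=\hat\Sigma_{xy}$. Taking $\varphi=1$ in \eqref{eq:func} gives $\Pi(\cG)\ge1-4/p$, and we showed above that good states satisfy \eqref{eq:rate}. We next show that good states are close to $\St$, and then bound the spectral gap.

\emph{Step 1: an oracle regression.} By H\ref{H1}, $\mathbf YV=\lambda\mathbf XU+\mathbf g$, where $\mathbf g\sim\mathbf N(0,(1-\lambda^2)I_n)$ is independent of $\mathbf X$. Let $\tilde a$ be the least squares coefficient of $\mathbf YV$ on the columns in $\St_x$. Given $\mathbf X$, each $\tilde a_i-\lambda U_i$ is centered Gaussian, with variance at most $\kappa/n$ whenever \eqref{eq:re} holds. Also $\PP(\chi^2_m\ge14mL)\le2^{m/2}p^{-7m/2}\le p^{-3m}$. By union bounds, after removing from $\Omega$ an event of probability at most $4p^{-2}$, the following hold.
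\begin{enumerate}
\item[(a)] $(\tilde a_i-\lambda U_i)^2\le6\kappa\xi$ for all $i\in\St_x$.
\item[(b)] For every set $A$ of $x$-variables outside $\St$ with $|A|\le K$, the least squares coefficient $\tilde a^A$ of $\mathbf YV$ on the columns in $\St_x\cup A$ satisfies $\|\tilde a^A-\tilde a\|^2\le14|A|\xi$.
\end{enumerate}
For (b), note that $\mathbf X(\tilde a^A-\tilde a)$ is the Euclidean projection of $\mathbf g$ on a subspace of dimension at most $|A|$ that depends only on $\mathbf X$. We assume the same two properties on the other side. The total failure probability is at most $12p^{-2}\le1/p$.

Since $\hat\Sigma_{ii}\ge\Sigma_{ii}/2$, a variable $i\in\St_x$ that is not weak has $\lambda^2U_i^2\ge108\kappa^2\su\xi$. By (a), it has $\tilde a_i^2\ge48\kappa^2\su\xi$.

\emph{Step 2: good states are close to $\St$.} Let $S$ be good, and use the notation of the proof of Lemma~\ref{lem:stable}. Put $A=S_x\setminus\St$, $m_+=|A|$ and $m_-=|\St_x\setminus S|$. Write $b=\gamma V+b^\perp$, with $b^\perp$ orthogonal to $V$. By \eqref{eq:sing}, $\|b^\perp\|\le\Delta/\rho\le C\epsilon\le1/2$. Since $\|V\|^2\in[1/2,3/2]$, we have $\gamma^2\in[1/2,2]$.

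The functional $a'\mapsto a'^\T DV$ is represented on $\mathcal F$ by $\tilde a^A$, and $Tb^\perp=0$. So $z-\gamma\tilde a^A$ represents $E(\cdot,b^\perp)$, and its norm is at most $\eta(Cs)\|b^\perp\|\le C\sqrt{\tau\xi}$. Now
\[
\rho a-\gamma\tilde a=-\zeta+(z-\gamma\tilde a^A)+\gamma(\tilde a^A-\tilde a).
\]
By \eqref{eq:add} and (b),
\[
\kappa\|\rho a-\gamma\tilde a\|^2\le\big(6\kappa^2\su\,m_-+C\tau+84\kappa\,m_+\big)\xi .
\]
For a lower bound, apply \eqref{eq:re} and keep only the coordinates in $A$ and in $\St_x\setminus S$. By \eqref{eq:del} and Step 1,
\[
\kappa\|\rho a-\gamma\tilde a\|^2\ge\big(\su\,m_+/2+24\kappa^2\su\,(m_--w)\big)\xi .
\]
Since $84\kappa\le\su/4$, these two bounds give $m_++m_-\le C(\tau+w)$. The other side is treated in the same way. So there is an integer $m=\lfloor C(\tau+w)\rfloor$ such that $|S\triangle\St|\le m$ for all $S\in\cG$.

\emph{Step 3: the spectral gap.} Let $S^\circ$ maximize $H$ over $\cG$, and let $\varphi$ vanish at $S^\circ$. If $m=0$, then $\cG=\{S^\circ\}$, and $\varphi$ vanishes on $\cG$. If $m\ge1$, then $|\cG|\le p^{2m}$. Join each $S\in\cG$ to $S^\circ$ by first adding the elements of $S^\circ\setminus S$ and then deleting those of $S\setminus S^\circ$. This path has at most $2m$ moves, and it respects the cap because $|S\cup S^\circ|\le204\kappa^2s$. Each set on it contains $S$ or $S^\circ$, with at most $2m$ further elements. As $\rho$ is monotone under inclusion, $H\ge H(S)-2\su mL$ along the path. By \eqref{eq:path},
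\[
\sum_{S\in\cG}\Pi(S)\varphi(S)^2\le8m^2p^{2+(2\su+2)m}\cE(\varphi).
\]
Add this to \eqref{eq:func} and use $4/p\le1/2$. In both cases,
\[
\mathrm{Var}_\Pi(\varphi)\le\Pi(\varphi^2)\le Cp^{2+\lfloor C(\tau+w)\rfloor}\cE(\varphi).
\]
The variance and $\cE$ are unchanged by adding a constant to $\varphi$, so this bounds the inverse spectral gap. For a lazy reversible chain, $t_{\rm mix}\le\lceil\log(4/\Pi_{\min})/\mathrm{gap}\rceil$ (\cite[Chapter~12]{lp}). The theorem follows from \eqref{eq:min}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:low}}\label{sec:pf3}

Let $\mathcal A=\{|S\cap\St|<k\}$ and $\mathcal B=\{k\le|S\cap\St|<2k\}$. We show that $\mathcal B$ is a bottleneck. The idea is that fewer than $2k$ relevant variables are almost exchangeable with the irrelevant ones, so no symmetric weight can favor them much.

Fix a level $m$. For a family $\mathcal S$ of sets, let $W(\mathcal S)$ be the sum of $F_m(\mathbf X_{S_x},\mathbf Y_{S_y})$ over $S\in\mathcal S$ with $|S|\le K$. For $J\subseteq\St$ of size $j\in[k,2k)$, define
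\[
\phi_J=\frac{W(S\cap\St=J)}{W(S\cap\St\subseteq J)}\in[0,1].
\]
This is a function of the columns in $I=([p]\setminus\St)\cup J$ only. It is the probability that a subset of $I$, drawn with weights $F_m$, contains $J$.

\emph{Step 1: exchangeability.} Let $\PP_0$ be the law under which the columns in $I$ are independent standard Gaussian vectors. Under $\PP_0$, the law of the drawn subset, averaged over the data, is invariant under permutations of $I_x$ and of $I_y$. Both $I_x$ and $I_y$ have at least $(p-s)/2\ge p/4$ elements, and the subset has at most $K$. Therefore
\[
\PE_0\phi_J\le(4K/p)^j .
\]

\emph{Step 2: change of measure.} The true law of these columns differs from $\PP_0$ only in that one unit linear combination of $X_{J_x}$ and one of $Y_{J_y}$ have correlation
\[
\varrho=2\lambda\sqrt{|J_x||J_y|}/s\le\lambda j/s .
\]
Let $\mathcal L$ be the likelihood ratio, and put $q=8/\beta$. Since $j\le\beta^2\tau/64$ and $\tau\le s$, we have $q\varrho\le\beta/8$. The normalized sum and difference of the two combinations are independent, with variances $1\pm\varrho$. A Gaussian integral then gives
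\[
\PE_0\mathcal L^q=\Big[(1-\varrho^2)^{q-1}\big(1-(q-1)^2\varrho^2\big)\Big]^{-n/2}\le e^{nq(q-1)\varrho^2},
\]
where we used $-\log(1-x)\le2x$ for $0\le x\le1/2$. Moreover $nq\varrho^2\le qj^2L/\tau\le\beta jL/8$. By H\"older's inequality and $0\le\phi_J\le1$,
\[
\PE\phi_J\le(\PE_0\phi_J)^{1-1/q}(\PE_0\mathcal L^q)^{1/q}\le(4K/p)^jp^{\beta j/8}p^{\beta j/8}.
\]

\emph{Step 3: the bottleneck.} Let $\Phi_m$ be the sum of $\phi_J$ over all $J\subseteq\St$ with $k\le|J|<2k$. There are at most $s^j$ sets $J$ of size $j$. Using $sK\le p^{1-\beta}$ and $p^{\beta/4}\ge8$,
\[
\PE\Phi_m\le\sum_{j\ge k}\big(4p^{-3\beta/4}\big)^j\le\sum_{j\ge k}2^{-j}p^{-\beta j/2}\le p^{-\beta k/2}.
\]
By Markov's inequality, with probability at least $1-Mp^{-\beta k/4}$ we have $\Phi_m\le p^{-\beta k/4}$ for all $m$. The denominator of each $\phi_J$ is at most $W(\mathcal A\cup\mathcal B)$, so $W(\mathcal B)\le\Phi_mW(\mathcal A\cup\mathcal B)$ at each level. Multiplying by $c_m(\mathbf Z)$ and summing over the levels gives $\pi(\mathcal B)\le p^{-\beta k/4}\pi(\mathcal A\cup\mathcal B)$. Hence
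\[
\pi(\mathcal B)\le2p^{-\beta k/4}\pi(\mathcal A).
\]

We conclude by the usual argument (see \cite[Proposition~2.2]{bwz}). Since $d\le k$, the sampler cannot leave $\mathcal A$ without entering $\mathcal B$. Its initial law is bounded by $\pi/\pi(\mathcal A)$, and by invariance so is its law at every later time. The probability of visiting $\mathcal B$ by time $N$ is therefore at most $N\pi(\mathcal B)/\pi(\mathcal A)\le2Np^{-\beta k/4}$. \hfill$\square$

\end{document}
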